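\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\dt}{\Delta t}
\newcommand{\ub}{\bar u}
\newcommand{\pb}{\bar\psi}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Mx}{\mathcal M}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}

\title{Block preconditioning for marble sulfation\\ at large reaction rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block triangular preconditioner proposed by Semplice for the marble
sulfation equations clusters the spectrum at $1$ when the reaction rate $a$
is fixed and the discretization is refined. Sharp gypsum crusts, however,
correspond to large $a$. We ask what the preconditioner does in that regime.
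We consider the Implicit Euler scheme, exact block solves, and the Jacobian
at the solution of a time step.

In one dimension the eigenvalues are strongly clustered at the interval
$[1/9,1]$, uniformly in $a$, in the mesh size and in the time step. For an
initially pristine stone of constant porosity this holds at every step. For
a porosity that decreases with sulfation it holds, under a bound on the
ambient concentration, at the first step and at every step that satisfies a
monotonicity condition. The interval is optimal: we find the exact
logarithmic law by which the eigenvalues of the first step fill it.

For constant porosity, on grids that resolve the reaction length, we also
bound the number of GMRES iterations in an energy norm at all steps. The
bound is $O(\log^2a)$ for a square stone and is independent of $a$ for a
cube. The underlying bound on the field of values is of optimal order for
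the square.
\end{abstract}

\section{Introduction}
Marble exposed to sulfur dioxide turns into gypsum from the surface inwards.
Those who plan the maintenance of a monument need to know how deep the
transformation has gone, especially near edges and corners, where the gas
enters from several sides. The model of Aregba-Driollet, Diele and Natalini
\cite{ADN04} describes the concentrations $s$ of $\mathrm{SO_2}$ and $c$ of
calcium carbonate by
\begin{equation}\label{eq:model}
\partial_t(\varphi s)=\nabla\cdot(\varphi\nabla s)-\frac a{m_c}\varphi sc,
\qquad
\partial_tc=-\frac a{m_s}\varphi sc .
\end{equation}
Here $\varphi=\alpha c+\beta$ is the porosity, $m_c$ and $m_s$ are molar
masses, and the diffusion coefficient is set to $1$. We take $\alpha\ge0$
and $\beta>0$. When the reaction rate $a$ is large, a thin front separates
the crust from the sound stone \cite{GN07}.

Semplice \cite{Sem10} discretized \eqref{eq:model} implicitly on staggered
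grids and preconditioned the Jacobian $J$ of each step by its block upper
triangular part $P$. He showed that the spectrum of $P^{-1}J$ clusters at
$1$, using the fact that the discarded block is $O(a\dt)$. His
one-dimensional tests of $P$ have $a=1$, while his travelling fronts are
computed with $a=10^4$. It is therefore natural to ask where the spectrum of
$P^{-1}J$ goes when $a\dt$ is large.

We have not found this question in the literature. Later work on
\eqref{eq:model} treats algebraic multigrid on nonuniform grids
\cite{DSS13} and multigrid on general domains \cite{CSS20}. For reactive
transport with equilibrium chemistry, \cite{AK17} gives heuristic and
experimental evidence that block preconditioning is mesh independent. For
Generalized Locally Toeplitz sequences, \cite{GS26} obtains a weak cluster
at $1$ for block Gauss-Seidel preconditioners; such a cluster does not
detect the logarithmically many eigenvalues that matter here. Related
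questions have been studied for other iterations: the dependence of
Ka\v canov's method on a regularization parameter in \cite{HS21}, and the
role of the free boundary in the linear convergence of a proximal method for
the obstacle problem in \cite{KQR26}.

A formal computation suggests the answer. Let $y$ be the distance behind the
front. In the layer sulfated during the current step the gas is consumed at
a constant rate, so $s$ is proportional to $y^2$, and the absorption
coefficient $s''/s$ is $2/y^2$ whatever the value of $a$. The gas block of
$P$ thus resembles $-\partial_y^2+2/y^2$. The Schur complement of $J$
resembles $-\partial_y^2$, because more gas cannot consume more carbonate
there. By Hardy's inequality $-\partial_y^2\ge1/(4y^2)$, the ratio of the
two operators lies between $1$ and
\[
\frac{1/4}{1/4+2}=\frac19 .
\]

In this paper we prove three results on the actual nonsymmetric matrices of
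the Implicit Euler scheme, evaluated at the solution of a step.
\begin{itemize}
\item In one dimension, $\sum_i\dist(\lambda_i,[1/9,1])^2$ is bounded
independently of $a$, $\dt$ and the mesh size $h$
(Theorem~\ref{th:cluster}). We assume a bound on the ambient concentration
and a monotonicity condition. Starting from pristine stone, both are
automatic if $\alpha=0$, and the second holds at the first step for every
$\alpha\ge0$.
\item At the first step, if the front stays inside the sample, the
eigenvalues fill $[1/9,1]$ according to an explicit law as $a\to\infty$ and
$h\to0$ (Theorem~\ref{th:weyl}). In particular the cluster at $1$ is not
uniform in $a$.
\item For $\alpha=0$ and $h\sqrt a$ below an explicit constant, GMRES in an
energy norm needs $O(1)$ iterations on a cube and $O(\log^2a)$ on a square,
for every $\dt$ and at every step (Theorem~\ref{th:multi}). On the square
the field of values does come within $O(\log^{-2}a)$ of zero, when the last
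piece of marble is consumed (Proposition~\ref{pr:sharp}).
\end{itemize}

Section~\ref{sec:scheme} describes the scheme and its monotonicity
properties. Section~\ref{sec:1d} treats one dimension and
Section~\ref{sec:multi} the square and the cube.
Section~\ref{sec:concl} lists what remains open.

\section{The sulfation scheme}\label{sec:scheme}

\subsection{Discretization}
Let $\Omega=[0,1]^d$ with $d\le3$. We prescribe $s=s_b$, a positive
constant, on the exposed faces $x_l=1$, and no flux on the faces $x_l=0$.
For $d=1,2$ these are the domains of \cite{Sem10}, with the origin moved to
the innermost point. (The implementation there prescribes $\varphi s$ rather
than $s$.) The \emph{pristine} initial state is $s=0$, $c=c_0>0$.

Let $h=1/N$ and measure lengths in units of $h$. The gas is stored at the
nodes $\{0,\dots,N\}^d$ and the carbonate in the cells $e$. From now on $c$
and $\varphi$ stand for $c/c_0$ and $\varphi/\beta$, and we put
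\[
u=\frac{\beta a\dt}{m_s}\,s,\quad
\kappa=\frac{\alpha c_0}\beta,\quad
a_*=\frac{ac_0}{m_c},\quad r=a_*h^2,\quad \sigma=\frac{h^2}{\dt}.
\]
Thus $\varphi=1+\kappa c$. We write $q=\varphi c$ and $q'=1+2\kappa c$, and
$u_b$ is the boundary value of $u$.

For a nodal function $\psi$, let $\pb_e=\langle\psi\rangle_e$ be its mean
over the vertices of $e$, and let $\var_e$ and $\cov_e$ be the corresponding
variance and covariance. Let $(\nabla\psi\cdot\nabla\eta)_e$ be the product
of the increments of $\psi$ and $\eta$ along an edge, averaged over the
edges of $e$ in each direction and summed over the $d$ directions.
\emph{Test vectors} are real nodal functions that vanish on the exposed
faces. One Implicit Euler step from $(u^-,c^-)$ is
\begin{subequations}\label{eq:scheme}
\begin{align}
\sum_e\bigl(\varphi_e(\nabla u\cdot\nabla\eta)_e+m_e\langle u\eta\rangle_e\bigr)
&=\sigma\sum_e\varphi_e^-\langle u^-\eta\rangle_e ,\label{eq:gas}\\
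c_e+q_e\ub_e&=c_e^- ,\label{eq:carb}
\end{align}
\end{subequations}
for all test vectors $\eta$ and all cells, where $m_e=\sigma\varphi_e+rq_e$.
For $d=1$ this is the staggered scheme of \cite{Sem10}, up to scalings of
rows and unknowns that do not affect the spectrum of $P^{-1}J$. For $d>1$ it
is the tensor product version of that scheme.

We always assume $u^-\ge0$ and $0<c^-\le1$, and by a solution we mean a
nonnegative one. Then $u>0$ by the discrete maximum principle. Equation
\eqref{eq:carb} defines $c_e$ as an increasing function of $c_e^-$ and a
decreasing function of $\ub_e$, and
\begin{equation}\label{eq:v}
c_e=c_e^-/v_e,\qquad v_e=1+\varphi_e\ub_e .
\end{equation}
We leave aside the Crank-Nicolson scheme, also used in \cite{Sem10}, because
it makes $c_e$ negative once $\varphi_e^-\ub_e^->2$.

\subsection{The preconditioned Jacobian}
The Jacobian of \eqref{eq:scheme} and the preconditioner are
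\[
J=\begin{bmatrix}A&J^s_c\\J^c_s&J^c_c\end{bmatrix},\qquad
P=\begin{bmatrix}A&J^s_c\\0&J^c_c\end{bmatrix}.
\]
They are always evaluated at a solution of \eqref{eq:scheme}. Since $J$ does
not involve $(u^-,c^-)$, it is also the matrix of the first Newton iteration
of the next step. The gas block defines the inner product
\[
A[\psi,\eta]=\sum_e\bigl(\varphi_e(\nabla\psi\cdot\nabla\eta)_e
+m_e\langle\psi\eta\rangle_e\bigr),\qquad
\|\psi\|^2=A[\psi]=A[\psi,\psi].
\]
Adjoints and Hilbert-Schmidt norms $\|\cdot\|_\HS$ refer to it.
Differentiating \eqref{eq:scheme}, we find
\begin{equation}\label{eq:PJ}
P^{-1}J=\begin{bmatrix}T&0\\D&I\end{bmatrix},\qquad
(D\psi)_e=\gamma_e\pb_e,\qquad \gamma_e=\frac{q_e}{1+q'_e\ub_e}.
\end{equation}
Here $T=I-A^{-1}J^s_cD=I-Z-E$, with
\begin{align}
A[Z\psi,\eta]&=\sum_ew_e\pb_e\bar\eta_e,\qquad
w_e=\gamma_e(\sigma\kappa+rq'_e)\ub_e,\label{eq:Z}\\
A[E\psi,\eta]&=\sum_e\gamma_e\pb_e
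\bigl(\kappa(\nabla u\cdot\nabla\eta)_e
+(\sigma\kappa+rq'_e)\cov_e(u,\eta)\bigr).\label{eq:E}
\end{align}
The eigenvalues of $P^{-1}J$ are those of $T$ together with $1$. The
operator $Z$ is self-adjoint. The operator $E$ contains the asymmetry caused
by the variable porosity and by the staggering.

\subsection{Monotonicity of the numerical solution}
Let $\alpha=0$. By even reflection we may work on the nodes
$\{-N,\dots,N\}^d$, with the whole boundary exposed. Then \eqref{eq:gas}
reads
\begin{equation}\label{eq:nodal}
-\Delta u_i+(\sigma+\widehat V_i)u_i=\sigma u^-_i,\qquad
V_e=rc_e=\frac{rc_e^-}{1+\ub_e},
\end{equation}
where $\Delta$ is the $(2d+1)$-point Laplacian and $\widehat V_i$ is the
mean of $V_e$ over the cells around node $i$.

We identify a cell with its centre. Write $y\preceq x$ if the cell $y$ is
obtained from $x$ by a sequence of the following moves:
\begin{itemize}
\item a symmetry of the cube;
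\item a \emph{lowering} $x_l\mapsto x_l-1$, if $x_l>1$;
\item a \emph{transfer} $(x_l,x_k)\mapsto(x_l-1,x_k+1)$, if $x_l>x_k$.
\end{itemize}
The next proof uses a lattice form of the reflection method \cite{GNN79}.

\begin{proposition}\label{pr:mono}
Let $\alpha=0$ and start from the pristine state. Every step has a unique
solution. It satisfies $u\ge u^-$, and
\[
\ub_y\le\ub_x,\qquad c_y\ge c_x,\qquad c^-_y\ge c^-_x
\qquad\text{whenever }y\preceq x .
\]
\end{proposition}
\begin{proof}
Given $u$, compute $V$ and then solve the linear equation in
\eqref{eq:nodal}. If $0\le u^-\le u_b$, this map preserves order and
preserves the set $0\le u\le u_b$. Its iterates from $u\equiv u_b$ therefore
decrease to a solution.

For $u\ge0$, the Jacobian of \eqref{eq:nodal}, with $V$ eliminated, has
nonpositive off-diagonal entries. The sum of the reaction terms over the
interior nodes is $\sum_erc_e^-(\ub_e-g_e)/(1+\ub_e)$, where the constant
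$g_e\ge0$ is the contribution of the boundary nodes to $\ub_e$. This sum
increases with each $u_j$, so the column sums of the Jacobian are at least
$\sigma$. Its average along any segment is thus nonsingular, which proves
uniqueness. In particular the solution has the symmetries of the cube.

The map above increases with $u^-$ and decreases with $c^-$. Since $c$
decreases in time, induction on the steps gives $u\ge u^-$.

Now take a hyperplane $x_l=t$ or $x_l-x_k=t$, with $t$ a positive integer.
For a point $p$ beyond it, as seen from the origin, let $p'$ be the mirror
image; then $|p'|_\infty\le|p|_\infty$. Call $f$ ordered if $f(p)\ge f(p')$
for all such $p$. If a cell centre is strictly beyond the hyperplane, its
vertices are beyond or on it. If a node is strictly beyond it, the same is
true of the neighbouring nodes and cell centres. Hence averaging between
nodes and cells preserves the property of being ordered.

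Suppose that $u^-$, $-c^-$ and the current iterate are ordered. Then
$-\widehat V$ is ordered. For the next iterate, $z(p)=u(p)-u(p')$ satisfies
\[
(-\Delta+\sigma+\widehat V(p))z(p)
=\sigma\bigl(u^-(p)-u^-(p')\bigr)
+\bigl(\widehat V(p')-\widehat V(p)\bigr)u(p')\ge0 .
\]
Moreover $z=0$ on the hyperplane and $z\ge0$ on the boundary of the cube.
So $z\ge0$. By induction $u$ and $-c$ are ordered at every step. Finally,
each lowering or transfer is a symmetry or one of these reflections.
\end{proof}

\section{One space dimension}\label{sec:1d}
Let cell $j$ lie between nodes $j-1$ and $j$, so that $j$ increases towards
the air. Put $\nabla u_j=u_j-u_{j-1}$ and $p_j=\varphi_j\nabla u_j$. Testing
\eqref{eq:gas} with the indicator of the nodes $i<j$ gives
\begin{equation}\label{eq:flux}
p_j=\sum_{i<j}\bigl(m_i\ub_i-\sigma\varphi^-_i\ub^-_i\bigr)
+\tfrac12\bigl(m_ju_{j-1}-\sigma\varphi^-_ju^-_{j-1}\bigr).
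\end{equation}
We use the following monotonicity condition.
\begin{itemize}
\item[(M)] The sequence $u_j$ is nondecreasing, $c^-_j$ is nonincreasing,
and $\varphi^-_eu^-_i\le9\varphi_eu_i$ for every cell $e$ and each unexposed
vertex $i$ of $e$.
\end{itemize}
The last requirement says that the local gas content does not fall by more
than a factor $9$ in one step.

\begin{remark}\label{re:M}
Start from the pristine state. If $\alpha=0$, then (M) holds at every step,
by Proposition~\ref{pr:mono} and \eqref{eq:flux}. For any $\alpha\ge0$ the
first step has a solution, by Brouwer's theorem applied to the map that
solves \eqref{eq:carb} and then \eqref{eq:gas}. Each such solution satisfies
(M), by \eqref{eq:flux} with $u^-=0$.
\end{remark}

\subsection{Estimates on the profile}
Fix a threshold $u_*\in(0,1]$. Call cell $j$ \emph{low} if $\ub_j\le u_*$
and \emph{high} otherwise. Shift the numbering so that the first high cell,
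if there is one, is cell $0$. The constants $C$, and those implied by
$\lesssim$, depend only on $\kappa$ and $u_*$. Let
$G_j=\sup_\psi\pb_j^2/A[\psi]$.

Part (iii) of the next lemma is a discrete form of the quadratic growth of
solutions of the obstacle problem \cite{Caf98}. We need it with the exact
leading coefficient.

\begin{lemma}\label{le:profile}
Suppose that $u_j$ is nondecreasing.
\begin{enumerate}
\item[(i)] For $\tau>0$ and every $k$,
\[
\sum_{j\ge k}\frac{\nabla u_j}{(1+\ub_j)^{1+\tau}}
\le\frac{C_\tau}{(1+\ub_k)^\tau}.
\]
\item[(ii)] For every nodal function $\psi$,
\begin{equation}\label{eq:picone}
\frac{p_j}{u_{j-1}}\psi_{j-1}^2\le
\sum_{i<j}\bigl(\varphi_i(\nabla\psi_i)^2+m_i\langle\psi^2\rangle_i\bigr)
+\tfrac12m_j\psi_{j-1}^2 .
\end{equation}
Moreover $G_j\le\min\{1/m_j,\ 2\ub_j/\nabla u_j\}$.
\item[(iii)] Let $R>0$, $L=1+R^{-1/2}$ and $k\ge1$. If
$p_j\ge R\sum_{i=1}^{j-1}(1-1/v_i)$ for $1\le j\le k$, then
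\[
\nabla u_k\gtrsim R(k-1),\qquad \ub_k\gtrsim R(k-1)^2,\qquad
\ub_k\ge R\bigl(\tfrac12k^2-CLk\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For the first term use $\nabla u_k\le2\ub_k$. For the others use
$1+\ub_j\ge(1+u_j)/2$ and compare with
$\int_{u_k}^\infty(1+y)^{-1-\tau}dy$.

(ii) Test \eqref{eq:gas} with $\eta_i=\psi_i^2/u_i$ for $i<j$ and $\eta_i=0$
otherwise. The right-hand side is nonnegative, and Picone's inequality
$\nabla u\,\nabla(\psi^2/u)\le(\nabla\psi)^2$ gives \eqref{eq:picone}. Since
$\varphi\ge1$, it follows that
\[
\pb_j^2\le2\psi_{j-1}^2+\tfrac12(\nabla\psi_j)^2
\le\Bigl(\frac{2u_{j-1}}{\nabla u_j}+\frac12\Bigr)A[\psi]
\le\frac{2\ub_j}{\nabla u_j}A[\psi].
\]
The bound $m_j\pb_j^2\le A[\psi]$ is immediate.

(iii) We have $v_i\ge1+u_*$ for $i\ge1$, so $\nabla u_j\gtrsim R(j-1)$ for
$1\le j\le k$. Inserting this in
\begin{equation}\label{eq:sum}
\ub_j=u_0+\sum_{i=1}^{j-1}\nabla u_i+\tfrac12\nabla u_j
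\end{equation}
gives $\ub_j\gtrsim R(j-1)^2$. Hence $v_j\ge1+R(j-1)^2/C$, and therefore
$\sum_{i=1}^k1/v_i\lesssim L$ and $j/v_j\lesssim L$. The first of these
bounds gives $p_j\ge R(j-CL)$. By \eqref{eq:v} we have
$1/\varphi_j\ge1-\kappa/v_j$, so the second gives $\nabla u_j\ge R(j-CL)$,
with a larger $C$. Now use \eqref{eq:sum} again.
\end{proof}

\subsection{Clustering of the spectrum}
We treat $T$ as a perturbation of a self-adjoint operator, as is done for
Jacobi matrices in \cite{GS07}. The following classical result \cite{Kah75}
controls the eigenvalues.

\begin{theorem}[Kahan]\label{th:kahan}
Let $H$ be a Hermitian matrix and $T$ any matrix of the same size. Their
eigenvalues can be numbered so that
$\sum_i|\lambda_i(T)-\lambda_i(H)|^2\le2\|T-H\|_\HS^2$.
\end{theorem}

\begin{theorem}\label{th:cluster}
Let $d=1$ and $\alpha m_cs_b\le m_s$, and consider a step that satisfies
{\rm(M)}. There is a self-adjoint $H$ with spectrum in $[1/9,1]$ such that
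$\|T-H\|_\HS\le C$. Consequently
\[
\sum_i\dist\bigl(\lambda_i(P^{-1}J),[\tfrac19,1]\bigr)^2\le2C^2 .
\]
Also $\|E\|_\HS\le C$. The constant $C$ depends only on
$\kappa=\alpha c_0/\beta$. In particular it is independent of $a$, $h$,
$\dt$ and the number of the step.
\end{theorem}
\begin{proof}
Take $u_*=1/(1+2\kappa)$ and put
\[
n_j=m_j-9\sigma\varphi_j=\varphi_j(rc_j-8\sigma),\qquad
t_j=\varphi_j+m_j/4 .
\]
Then
\begin{equation}\label{eq:A1}
A[\psi]=\sum_j\bigl(t_j(\nabla\psi_j)^2+m_j\pb_j^2\bigr).
\end{equation}

\emph{Step 1: the cells where $w_j>\frac89m_j$.}
The hypothesis on $s_b$ means that $\sigma\kappa u_b\le r$. Since
$\ub_j\le u_b$, formula \eqref{eq:Z} gives
\begin{equation}\label{eq:w}
0\le w_j\le rq_j=\tfrac89m_j+\tfrac19n_j .
\end{equation}
In particular $0\le Z\le I$. In a low cell with $n_j>0$ we have
$q'_j\ub_j\le1$ and $\sigma\kappa\le rq'_j/8$, so $w_j\le\frac9{16}rq_j$.
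Call a cell \emph{active} if it is high and $n_j>0$. We have shown that
$w_j\le\frac89m_j$ in all other cells.

By (M), $c_j$ is nonincreasing. So the active cells, if any, form an
interval starting at $0$, and $n_i>0$ in every cell that precedes an active
one.

\emph{Step 2: comparison with the Hardy weight.}
For active $j$ let
\[
R_j=(rc_j-8\sigma)v_j=c_j^-\bigl(r-8\sigma/c_j\bigr).
\]
This sequence is positive and nonincreasing, and $n_j\ub_j=R_j(1-1/v_j)$.
Let $k\ge2$ be active. By \eqref{eq:flux} and (M), we have
$p_j\ge\sum_{i=1}^{j-1}n_i\ub_i$ for $1\le j\le k$. Hence
Lemma~\ref{le:profile}(iii) applies with $R=R_k$. Since $n_k\le R/\ub_k$, we
obtain
\begin{equation}\label{eq:n}
n_k\lesssim k^{-2},\qquad X_k:=\bigl(n_k-2/k^2\bigr)_+\lesssim L/k^3 .
\end{equation}
The second bound follows from the last estimate of the lemma when
$k\ge4CL$, and from the first bound otherwise.

If $X_k>0$, then $Rk^2>2\ub_k$. Using $\nabla u_k\gtrsim Rk$ and
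$\ub_k>u_*$, we get
\[
kX_k\lesssim\frac1{k^2}+\frac{Rk}{(Rk^2)^{3/2}}
\lesssim\frac1{k^2}+\frac{\nabla u_k}{(1+\ub_k)^{3/2}} .
\]
By Lemma~\ref{le:profile}(i),
\begin{equation}\label{eq:X}
\sum_{k\ge2\text{ active}}kX_k\lesssim1 .
\end{equation}

\emph{Step 3: the self-adjoint part.}
If no cell is active, take $H=I-Z$. Otherwise put $\widetilde w_j=w_j$ in
the cells that are not active. In the active cells put $\widetilde w_j=0$
for $j=0,1$, and
\[
\widetilde w_j=\min\Bigl\{w_j,\ \frac89m_j+\frac2{9j^2}\Bigr\}
\qquad\text{for }j\ge2 .
\]
Define $\widetilde Z$ by \eqref{eq:Z} with these weights. Let $\Pi$ be the
orthogonal projection onto the test vectors with $\psi_0=0$. For such a
vector, Hardy's inequality $\int_0^\infty f^2/(4y^2)\le\int_0^\infty f'^2$,
applied to the piecewise linear interpolant, gives
$\sum_{j\ge1}\pb_j^2/(4j^2)\le\sum_j(\nabla\psi_j)^2$. By \eqref{eq:A1},
$\sum_j\widetilde w_j\pb_j^2\le\frac89A[\psi]$. Therefore
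$H=I-\Pi\widetilde Z\Pi$ has its spectrum in $[1/9,1]$.

The operator $Z-\Pi Z\Pi$ has rank at most $2$ and norm at most $1$. The
operator $\Pi(Z-\widetilde Z)\Pi$ is positive semidefinite. If $\psi_0=0$,
then $\pb_j^2\le jA[\psi]$ for $j\ge1$. Using this for $j\ge2$, together
with \eqref{eq:w}, and using $w_jG_j\le1$ for $j=0,1$, we find
\[
\operatorname{tr}\Pi(Z-\widetilde Z)\Pi\le2+\tfrac19\sum_kkX_k\lesssim1 .
\]
Hence $\|I-Z-H\|_\HS\lesssim1$.

\emph{Step 4: the operator $E$.}
In one dimension $\cov_j(u,\eta)=\nabla u_j\nabla\eta_j/4$. Thus
$A[E\psi,\eta]=\sum_j(b_j+b_j')\pb_j\nabla\eta_j$, with
\[
b_j=\kappa(1+\sigma/4)\gamma_j\nabla u_j,\qquad
b_j'=\tfrac14rq'_j\gamma_j\nabla u_j .
\]
By \eqref{eq:A1}, the map $\eta\mapsto(t_j^{1/2}\nabla\eta_j)_j$ is a
contraction into $\ell^2$. It follows that
\[
\|E\|_\HS^2\le2\sum_j\bigl(b_j^2+b_j'^2\bigr)G_j/t_j .
\]

We have $t_j\ge1+\sigma/4$, and $(1+\sigma/4)G_j\le3\ub_j/\nabla u_j$ by
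Lemma~\ref{le:profile}(ii). Also $\gamma_j\lesssim(1+\ub_j)^{-2}$ by
\eqref{eq:v}. Hence
\[
\sum_jb_j^2G_j/t_j\lesssim\sum_j\frac{\nabla u_j}{(1+\ub_j)^3}\lesssim1 .
\]

For $b'_j$ we use $G_j\le1/(rq_j)$, which gives
\[
\frac{b_j'^2G_j}{t_j}\lesssim\frac{rq_j}{t_j}
\Bigl(\frac{\nabla u_j}{1+\ub_j}\Bigr)^2
\le2\,\frac{rq_j}{t_j}\,\frac{\nabla u_j}{1+\ub_j}.
\]
Since $rq_j/t_j\le4$, each term is bounded. The sum over the low cells is
bounded, because their increments $\nabla u_j$ add up to at most $2u_*$. The
high cells with $rc_j>1+8\sigma$ have $n_j>1$, so their number is bounded by
\eqref{eq:n}. The remaining cells, if any, are those with $j\ge k$, for some
$k$ with $rc_k\le1+8\sigma$. For them
\[
\frac{rq_j}{t_j}\lesssim\frac{c_j}{c_k}\le\frac{v_k}{v_j}
\lesssim\frac{1+\ub_k}{1+\ub_j},
\]
and Lemma~\ref{le:profile}(i) with $\tau=1$ bounds their sum.

Thus $\|E\|_\HS\lesssim1$ and $\|T-H\|_\HS\lesssim1$.
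Theorem~\ref{th:kahan} completes the proof.
\end{proof}

\begin{remark}
At most $2C^2/\delta^2$ eigenvalues lie farther than $\delta$ from
$[1/9,1]$; in other words the interval is a strong cluster. The grid need
not resolve the front. With the values $\alpha=0.01$, $m_c=100.09$ and
$m_s=64.06$ of \cite{Sem10}, the hypothesis on $s_b$ holds for $s_b\le64$,
while $s_b\le10$ there. The theorem does not keep the outliers away from
zero. A bound of that kind is given in Theorem~\ref{th:multi}.
\end{remark}

\subsection{Asymptotics for the eigenvalue count}
We now show that the whole interval is needed. The mechanism is the
logarithmic accumulation of eigenvalues for inverse square potentials, which
is familiar from Schr\"odinger operators \cite{KS88}. The restriction on
$\dt$ below keeps the front inside the sample.

\begin{theorem}\label{th:weyl}
Let $d=1$ and $\alpha m_cs_b\le m_s$. Fix $\dt$ with
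$2\beta m_cs_b\dt<m_sc_0$, and consider the first step from the pristine
state. Let $a\to\infty$ and $h\to0$ in any manner, with the other data
fixed, and put $\Lambda=(h+a_*^{-1/2})^{-1}$. Then, for $0<\lambda<1$,
\[
\frac{\#\{i:\operatorname{Re}\lambda_i(P^{-1}J)<\lambda\}}{\log\Lambda}
\longrightarrow\frac1{2\pi}\sqrt{\frac{(9\lambda-1)_+}{1-\lambda}} .
\]
\end{theorem}
\begin{proof}
Constants may now depend on $\lambda$ and on the fixed data. By
Theorems~\ref{th:kahan} and \ref{th:cluster}, the eigenvalues of $T$ and of
$I-Z$ can be paired so that at most $C/\delta^2$ pairs differ by more than
$\delta$. The claimed limit is continuous in $\lambda$, so it suffices to
prove it for $I-Z$. We must therefore find the negative index of the form
\[
B[\psi]=(1-\lambda)A[\psi]-\sum_jw_j\pb_j^2 .
\]

Put $L=1+r^{-1/2}$, so that $\Lambda=N/L$ and $rL^2\ge1$. The hypothesis on
$\dt$ says that $u_b=\mu rN^2$ with a fixed $\mu\in(0,\frac12)$. Eventually
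$\sigma\le r$, and then $w_j\le(1+3\kappa)\ub_jrq_j$. Choose
$u_*=(1-\lambda)/(1+3\kappa)$. The low cells then contribute nonnegative
terms to $B$. Let $M$ be the number of the last cell, which is high because
$u_b\to\infty$.

\emph{The profile.}
By \eqref{eq:carb}, $m_j\ub_j=\sigma\varphi_j\ub_j+r(1-1/v_j)$. By
\eqref{eq:flux}, Lemma~\ref{le:profile}(iii) applies with $R=r$ for all
$1\le k\le M$. If no cell were low, we would have $M=N-1$ and
$\mu N^2\ge M^2/2-CLM$, which is false for large $\Lambda$. So cell $-1$
exists and $u_{-1}\le2u_*$.

Use \eqref{eq:picone} with $j=0$ and $\psi_i=(1-|i+1|/L)_+$. Since
$m_i\lesssim r$, this gives $p_0\lesssim1/L+rL\lesssim rL$, and hence
$u_0\lesssim rL^2$. By \eqref{eq:flux},
$p_j\le p_0+(j+1)(r+C\sigma u_j)$. Summing, we get
\begin{equation}\label{eq:upper}
u_k\le r\bigl(\tfrac12k^2+CLk+CL^2\bigr)+C\sigma k^2u_k,\qquad0\le k\le M .
\end{equation}

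Fix a large $\theta$ and put $j_1=\lceil\theta L\rceil$ and
$j_2=\lfloor N/\theta\rfloor$. For $k\le j_2$ we have
$\sigma k^2=O(\theta^{-2})$. If $M\le j_2$, then \eqref{eq:upper} with $k=M$
contradicts $u_M=\mu rN^2$ for large $\theta$ and $\Lambda$. So $M>j_2$. For
$j_1<j\le j_2$, the lemma and \eqref{eq:upper} give
$\ub_j=\frac12rj^2(1+O(1/\theta))\gtrsim\theta^2$. Since
$q_j=\varphi_j/v_j$, in this range
\begin{equation}\label{eq:middle}
t_j=1+O(1/\theta),\qquad m_j=\frac{2+O(1/\theta)}{j^2},\qquad
w_j=\frac{2+O(1/\theta)}{j^2}.
\end{equation}

\emph{The side intervals.}
Impose $\psi=0$ at the nodes $-1$, $0$, $j_1$ and $j_2$. This changes the
index by at most $4$ and splits $B$ into independent pieces. The cells
$j\le0$ have index zero. As in Step~3 above, a trace estimate bounds the
index of the cells $1\le j\le j_1$ and $j>j_2$ by
$(1-\lambda)^{-1}\sum\min\{1,jw_j\}$, the sum being over these cells.

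Now $w_j\le r/\ub_j$, so $w_j\lesssim r$, and $w_j\lesssim j^{-2}$ for
$j\ge2$. The cells $j>j_2$ thus contribute $O(\log\theta)$. The cells
$j\le j_1$ contribute $O(\theta^2)$: if $r\ge1$ there are $O(\theta)$ of
them, and if $r<1$ then $rj_1^2=O(\theta^2)$.

\emph{The middle interval.}
Let $f\in H_0^1(j_1,j_2)$ have nodal values $\psi$. Then
$\sum(\nabla\psi_j)^2\le\int f'^2$, with equality if $f$ is piecewise
linear. On cell $j$ we have $|f-\pb_j|^2\le\int_{j-1}^jf'^2$. Since
$j_1\ge\theta$, this gives
\[
\sum\frac{\pb_j^2}{j^2}=\int\frac{f^2}{y^2}
+O(1/\theta)\int\Bigl(f'^2+\frac{f^2}{y^2}\Bigr).
\]
We use \eqref{eq:middle}, with piecewise linear extension for the upper
bound and nodal interpolation for the lower bound. The index of the middle
piece then lies between those of the forms
\[
\int_{j_1}^{j_2}\Bigl(f'^2-\omega\frac{f^2}{y^2}\Bigr)dy,\qquad
\omega=\frac{2\lambda}{1-\lambda}\pm\frac C\theta .
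\]
The substitution $f=y^{1/2}g(\log y)$ shows that these indices equal
\[
\pi^{-1}(\omega-\tfrac14)_+^{1/2}\log(j_2/j_1)+O(1).
\]
Here $\log(j_2/j_1)=\log\Lambda+O(\log\theta)$. Let $\Lambda\to\infty$ and
then $\theta\to\infty$, and note that
$\frac{2\lambda}{1-\lambda}-\frac14=\frac{9\lambda-1}{4(1-\lambda)}$.
\end{proof}

\begin{remark}
The limit is strictly increasing on $[1/9,1)$. Together with
Theorem~\ref{th:cluster}, this shows that $[1/9,1]$ is the smallest closed
set at which these matrices are strongly clustered. Equivalently, the
smallest cluster of the block Gauss-Seidel iteration matrix $I-P^{-1}J$ is
$[0,8/9]$.
\end{remark}

\section{Square and cubic stones}\label{sec:multi}
In this section $\alpha=0$, the initial state is pristine, and constants
depend only on $d$. We work on the reflected cube. For even test vectors
this multiplies all quadratic forms by $2^d$, so the estimates apply to the
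corner domain $\Omega$. We assume that the grid resolves the reaction
length, in the sense that
\begin{equation}\label{eq:res}
r=\frac{ac_0h^2}{m_c}\le\frac4{2^d-1}.
\end{equation}
For example, with $d=2$, $a=10^4$, $h=1/128$ and $m_c=100.09$, this holds
for $c_0\le218$. No condition is placed on $\dt$ or $s_b$.

Put $U_e=V_e/(1+\ub_e)=V_e-w_e$. The self-adjoint operator $I-Z$ has the
quadratic form
\begin{equation}\label{eq:S}
S[\psi]=A[(I-Z)\psi,\psi]
=\sum_e\bigl(|\nabla\psi|_e^2+\sigma\langle\psi^2\rangle_e
+V_e\var_e\psi+U_e\pb_e^2\bigr).
\end{equation}

\subsection{Solving the linear system}
We first show that $S$ controls $T$.

\begin{lemma}\label{le:TS}
Under \eqref{eq:res},
\[
\tfrac12S[\psi]\le A[T\psi,\psi]\le\tfrac32S[\psi],\qquad
\|T\psi\|^2\le4S[\psi].
\]
\end{lemma}
\begin{proof}
Since $u\ge0$, we have $\var_eu\le(2^d-1)\ub_e^2$. The Poincar\'e inequality
on the vertices of a cube gives $\var_e\eta\le|\nabla\eta|_e^2/4$. Moreover
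$V_e^2\le rU_e$, because $c^-\le1$. Hence \eqref{eq:E} and \eqref{eq:res}
give
\[
|A[E\psi,\eta]|\le\frac{\sqrt{2^d-1}}2\sum_eV_e|\pb_e||\nabla\eta|_e
\le\Bigl(\sum_eU_e\pb_e^2\Bigr)^{1/2}\Bigl(\sum_e|\nabla\eta|_e^2\Bigr)^{1/2}.
\]
For $\eta=\psi$ this is at most $S[\psi]/2$, which proves the first claim.
For any $\eta$ it is at most $S[\psi]^{1/2}\|\eta\|$. The same bound holds
for $|A[(I-Z)\psi,\eta]|$, by the Cauchy-Schwarz inequality for $S$. This
proves the second claim.
\end{proof}

It remains to bound $\sum V_e\pb_e^2$ by $S[\psi]$. Let $x$ be a cell and
$\ell$ a positive even integer with $(d+1)\ell\le|x|_\infty$. After a
symmetry we may assume that $x_1=|x|_\infty$ and that all $x_l$ are
positive. Consider the cube of cells
\[
Q(x,\ell)=\{y:\ x_1-d\ell\le y_1\le x_1-(d-1)\ell,\ \
x_l-\ell\le y_l\le x_l\ \text{ for }l\ge2\}.
\]
Then
\begin{equation}\label{eq:cone}
y\preceq x\qquad\text{for all }y\in Q(x,\ell).
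\end{equation}
Indeed, if $|y_l|>x_l$ then $|y_l|<\ell$. Raise these coordinates of $x$ to
$|y_l|$ by transfers from the first coordinate. At most $(d-1)\ell$
transfers are needed, so the first coordinate stays at least $y_1\ge\ell$
and the transfers are allowed. Lowerings and sign changes then lead to $y$.

\begin{lemma}\label{le:decay}
Let $0<\varepsilon<1$. Let $\ell$ be a multiple of $4$ with
$\varepsilon V_x\ell^2\ge32d$ and $(d+1)\ell\le|x|_\infty$. Let $Q'$ be the
cube of side $\ell/2$ concentric with $Q(x,\ell)$. Then
\[
V_x\le\varepsilon V_y+U_y\qquad\text{for all }y\in Q'.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:cone} and Proposition~\ref{pr:mono}, we have $V\ge V_x$ and
$\ub\le\ub_x$ on $Q(x,\ell)$. Average \eqref{eq:nodal} over the vertices of
a cell and use $u\ge u^-$. This gives $\Delta\ub\ge V_x\ub$ in the interior
cells of $Q(x,\ell)$.

For $y\in Q'$ put $g(z)=\ub_x(\varepsilon+16|z-y|^2/\ell^2)$. Then
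$\Delta g=32d\,\ub_x/\ell^2\le V_xg$, and $g\ge\ub$ where
$|z-y|_\infty=\ell/4$. By the maximum principle,
$\ub_y\le\varepsilon\ub_x$. Since $c_x^-\le c_y^-$,
\[
V_x\le V_y\,\frac{1+\ub_y}{1+\ub_x}
\le V_y\Bigl(\varepsilon+\frac1{1+\ub_x}\Bigr)\le\varepsilon V_y+U_y .
\qedhere
\]
\end{proof}

\begin{theorem}\label{th:multi}
Let $\alpha=0$, assume \eqref{eq:res}, and consider any step from the
pristine state. Let $\Gamma$ be given by any of the following that applies:
\begin{enumerate}
\item[(i)] $\Gamma=1$, if $d=3$;
\item[(ii)] $\Gamma=\log^2(2+a_*)$, if $d=2$;
\item[(iii)] $\Gamma=\rho^{-2}$, if $d\le3$, $0<\rho\le1$ and $c_x\ge1/2$ in
all cells with $|x|_\infty\le\rho N$.
\end{enumerate}
Then, with $C$ depending only on $d$,
\begin{equation}\label{eq:fov}
A[T\psi,\psi]\ge\frac{\|\psi\|^2}{C\Gamma},\qquad\|T\|\le2 .
\end{equation}
If GMRES is applied to $P^{-1}J$ in the norm
$\bigl(A[\psi]+r\sum_e\chi_e^2\bigr)^{1/2}$ of a vector $(\psi,\chi)$, then
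the relative residual after $\nu+1$ iterations is at most
$4e^{-\nu/(C\Gamma)}$.
\end{theorem}
\begin{proof}
We adapt the maximal function proof of Hardy's inequality \cite{Haj99}.
Extend $\psi$, $V$ and $U$ by zero and put $f=\pb$. The lattice gradient of
$f$ satisfies $\sum|\nabla f|^2\le\sum_e|\nabla\psi|_e^2$. Let $\Mx$ be the
Hardy-Littlewood maximal operator over centred cubes of cells. It is bounded
on $\ell^2$.

For a cell $x$, let $\ell$ be the least multiple of $4$ with
$\varepsilon V_x\ell^2\ge32d$. Since $V_x\le r\le4$, we have
$\ell V_x^{1/2}\lesssim\varepsilon^{-1/2}$. Call $x$ \emph{central} if
$(d+1)\ell>|x|_\infty$.

If $x$ is not central, then $Q'$ fills a fixed fraction of a cube centred at
$x$ with side comparable to $\ell$. The $\ell^1$ Poincar\'e inequality,
summed over dyadic cubes centred at $x$, shows that $f(x)$ differs from the
mean of $f$ on $Q'$ by at most $C\ell\,\Mx(|\nabla f|)(x)$. With
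Lemma~\ref{le:decay} this gives
\[
V_x^{1/2}|f(x)|\lesssim\varepsilon^{-1/2}\Mx(|\nabla f|)(x)
+\varepsilon^{1/2}\Mx(V^{1/2}f)(x)+\Mx(U^{1/2}f)(x),
\]
with a constant independent of $\varepsilon$. Square, sum over $x$, and fix
$\varepsilon=\varepsilon(d)$ small enough to absorb the middle term. We
obtain
\begin{equation}\label{eq:central}
\sum_xV_xf(x)^2\lesssim S[\psi]+\sum_{x\text{ central}}V_xf(x)^2 .
\end{equation}
In central cells $V_x\lesssim\min\{r,|x|^{-2}\}$.

Let $\Psi$ be the multilinear interpolant of $\psi$. On a cell $x$ we have
$f(x)^2\le\int_x\Psi^2$ and $\int_x|\nabla\Psi|^2\le|\nabla\psi|_x^2$, and
every point $y$ of the cell has $|y|\le2|x|$. We bound the last sum in
\eqref{eq:central} by $C\Gamma S[\psi]$ in each case.

(i) Use Hardy's inequality $\int\Psi^2/|y|^2\le4\int|\nabla\Psi|^2$ in
$\mathbb R^3$.

(ii) Use Leray's inequality \cite{Ler33} in the disc $|y|<2N$,
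\[
\int\frac{\Psi^2}{|y|^2\log^2(2N/|y|)}\le4\int|\nabla\Psi|^2 .
\]
Since $rN^2=a_*$, in this disc
$\min\{r|y|^2,1\}\log^2(2N/|y|)\lesssim\log^2(2+a_*)$.

(iii) If $|x|_\infty\le\rho N$, then $\ub_x\le1$ by \eqref{eq:v}, so
$V_x\le2U_x$. The other central cells have $V_x\lesssim(\rho N)^{-2}$, and
$\int\Psi^2\lesssim N^2\int|\nabla\Psi|^2$.

Thus $A[\psi]\le S[\psi]+\sum V_xf(x)^2\lesssim\Gamma S[\psi]$, and
\eqref{eq:fov} follows from Lemma~\ref{le:TS}. The same lemma gives
\[
\|(I-T/8)\psi\|^2\le\|\psi\|^2-\tfrac18S[\psi]+\tfrac1{16}S[\psi]
\le e^{-2/(C\Gamma)}\|\psi\|^2 .
\]
By \eqref{eq:PJ}, the matrix $(I-P^{-1}J)(I-P^{-1}J/8)^\nu$ maps
$(\psi,\chi)$ to $((I-T)\eta,-D\eta)$, where $\eta=(I-T/8)^\nu\psi$. We have
$\|I-T\|\le3$ and $r\sum_e(D\eta)_e^2\le\sum_eV_e\bar\eta_e^2\le\|\eta\|^2$.
The minimal residual property gives the bound for GMRES.
\end{proof}

\subsection{The last piece of marble in 2D}
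By part (iii) of the theorem, the bound on a square is independent of $a$ as
long as a core of fixed size survives. When the core disappears, the
logarithm in \eqref{eq:fov} cannot be avoided.

\begin{proposition}\label{pr:sharp}
Let $d=2$, $\alpha=0$ and $\dt=1$. For every sufficiently large $a_*$ and
every grid satisfying \eqref{eq:res}, there are a value $s_b$ and an even
test vector $\psi\ne0$ such that, at the first step,
\[
A[T\psi,\psi]\le\frac C{\log^2a_*}\,\|\psi\|^2 .
\]
\end{proposition}
\begin{proof}
The solution depends continuously on $u_b$, by uniqueness and compactness.
It is at most $u_b$. It is also at least the solution of the linear problem
with $V\equiv r$, which is positive and proportional to $u_b$. So we can
choose $s_b$ such that $\ub=1$ in the four cells at the origin. Then
$\ub\ge1$ everywhere, by Proposition~\ref{pr:mono}. We claim that
\begin{equation}\label{eq:quad}
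r|x|^2\lesssim\ub_x\lesssim1+r|x|^2\qquad\text{for }6\le|x|_\infty\le N/8 .
\end{equation}

At the vertices of a cell $y$ we have $\widehat V\ge V_y/4$. Hence
$\Delta\ub_y\ge V_y\ub_y/4\ge r/8$ in the cells that do not touch the
boundary. Take the largest even $\ell\le|x|_\infty/3$, and let $z$ be the
centre of $Q(x,\ell)$. The function $\ub_y-r|y-z|^2/32$ is subharmonic in
this cube, so $\ub$ is at least $r\ell^2/128$ somewhere on its boundary. The
lower bound follows from \eqref{eq:cone}.

For the upper bound, note that $u_i\le4\ub_e$ at the vertices of $e$, so
$(\Delta-\sigma)\ub\le4r$. Put $R=2|x|_\infty+\frac12\le N/2$ and
$g(y)=1+2r|y|^2$. Since $\sigma=N^{-2}\le r$, we have
$(\Delta-\sigma)g\ge6r$ for $|y|_\infty\le R$. In the cells at the origin
$\ub<g$. By the maximum principle, $\ub_y<g(y)$ for some cell with
$|y|_\infty=R$. Since $x\preceq(R,\frac12)\preceq y$, the claim follows.

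Put $R_1=Na_*^{-1/4}=r^{-1/2}a_*^{1/4}$, $R_2=N/10$ and $K=\log(R_2/R_1)$.
For large $a_*$, the radius $R_1$ is large and $K$ is comparable to
$\log a_*$. At the nodes define
\[
\psi_i=\sin\Bigl(\frac\pi K\log\frac{|i|}{R_1}\Bigr)
\quad\text{if }R_1\le|i|\le R_2,\qquad\psi_i=0\quad\text{otherwise}.
\]
By \eqref{eq:quad}, we have $V_x\gtrsim|x|^{-2}$ and
$U_x\lesssim r^{-1}|x|^{-4}$ in the cells that meet this annulus. Hence
\[
A[\psi]\ge\sum_eV_e\pb_e^2\gtrsim K,\qquad
\sum_e|\nabla\psi|_e^2\lesssim\frac1K,\qquad
\sum_eU_e\pb_e^2\lesssim\frac1{rR_1^2}=a_*^{-1/2}.
\]
The other two terms in \eqref{eq:S} are at most $C\sum_e|\nabla\psi|^2_e$,
by Poincar\'e's inequality and because $V\le r$. So $S[\psi]\lesssim1/K$,
and Lemma~\ref{le:TS} completes the proof.
\end{proof}

\section{Conclusions and future developments}\label{sec:concl}
The block triangular preconditioner was justified by the smallness of the
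block that it discards. In the settings treated here it remains effective
when that block is large. The gas concentration grows quadratically behind
the front, so the error in the Schur complement is an inverse square
potential, which Hardy's inequality controls. In one dimension this gives
the cluster $[1/9,1]$. It also explains why the cube behaves better than the
square: the marble vanishes at a point, and Hardy's inequality at a point
holds in three dimensions but loses a squared logarithm in two.

Several questions remain. For $\alpha>0$ we have verified (M) only at the
first step. At later steps it is a hypothesis, which can be checked on the
computed solution. In two and three dimensions we have not treated variable
porosity, grids that violate \eqref{eq:res}, or general shapes. Thin slabs
and columns are of particular interest, since their fronts meet along
surfaces and curves. Finally, our analysis concerns exact solves with the
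gas block and Jacobians at the solution of a step. Extending it to a single
multigrid cycle and to the intermediate Newton iterates would give bounds
for the linear solver of \cite{Sem10} as it is used in practice.

\end{document}
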